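# Correlated Block Sampling in Asynchronous Iterations: A Sharp Threshold for Constant-Delay ARock and Oracle Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much delay block-coordinate fixed-point iterations can absorb without slowing down. The operator is a Euclidean pseudo-contraction with modulus $c$ and $m$ blocks, and each update reads the iterate that is exactly $\tau$ steps old. Existing guarantees approach the delay-free rate only when $\tau=o(m)$. We show that ARock with suitably correlated block indices attains this rate whenever $m\ge(\tau+1)^{\tau+1}/\tau^\tau$, that is, for delays up to about $m/e$. The threshold is sharp for every $m$: beyond it, for $c$ close to one and blocks of large dimension, no index sequence and no preset positive step-sizes attain the delay-free rate. For blocks of large dimension, we also prove that every randomized method with delay $\tau$ needs $(1-o(1))\max\{m,\tau+(m+1)/2\}\log(1/\varepsilon)/\log(1/c^2)$ block evaluations to reduce the mean squared error by a factor $\varepsilon\to0$. For large $m$ and $c$ close to one, correlated sampling with overwriting updates comes within 14% of this bound at every delay.

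## 1 Introduction

Asynchronous algorithms keep processors busy by letting them work with outdated information. The gain in throughput has to be weighed against the extra iterations that such information causes. It is therefore useful to know when no extra iterations are needed.

ARock [2] is a convenient setting for this question. It seeks a fixed point of an operator by updating one of $m$ blocks at a time. For a pseudo-contraction with modulus $c$, the serial randomized method reduces the mean squared error by a factor $1-(1-c^2)/m$ per iteration. Hannah and Yin [3] showed that ARock retains this rate asymptotically when the delay $\tau$ is small compared with $\sqrt m$. Feyzmahdavian and Johansson [1] extended the range to $\tau=o(m)$ by bounding the increase in iteration complexity by
$$1+6\left(\tau/m+\sqrt{\tau/m}\right).$$
For consistent reads, the DEGAS algorithm of Wu et al. [4] lowers this factor to $1+\tau/m$.

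These analyses draw the blocks independently, and their bounds deteriorate as soon as there is any delay. We show that independence is the wrong choice, and determine how far one can go without it. Our contributions are as follows.

- We construct a random index sequence that never repeats a block within $\tau$ steps, although each index is uniform and independent of all indices more than $\tau$ steps earlier. Such a sequence exists if and only if $m\ge(\tau+1)^{\tau+1}/\tau^\tau$.
- With these indices and reads that are exactly $\tau$ steps old, ARock with unit step-size has the serial rate. The exact construction is not efficient, so we also give a simple sampler whose loss is exponentially small in $m$ when $\tau/m$ stays below a constant smaller than $1/e$.
- Above the threshold, constant-delay ARock is slower than the serial method for all index sequences and preset positive step-sizes. The example is a high-dimensional pseudo-contraction with $c$ close to one.
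- We prove a lower bound for all randomized methods with delayed block evaluations, using high-dimensional contractions. As $c\to1$, it matches our upper bound below the threshold. Above the threshold, the two differ by a factor of at most $3/2-1/e+2/m$.

### 1.1 Notation and Preliminaries

We write $[m]=\{1,\dots,m\}$ and $(t)_+=\max\{t,0\}$. The norm $\|\cdot\|$ is Euclidean. A vector $x\in\mathbb R^d$ has blocks $[x]_1,\dots,[x]_m$, and $T_i(x)=[T(x)]_i$. For $c\in(0,1)$, an operator $T$ is a *$c$-pseudo-contraction* if there is an $x^\star$ with
$$\|T(x)-x^\star\|\le c\|x-x^\star\|\quad\text{for all }x.$$
It is a *$c$-contraction* if it is $c$-Lipschitz. We set $S=I-T$, and $x_k=x_0$ for $k<0$. Finally,
$$M_w=\frac{(w+1)^{w+1}}{w^w},\qquad M_0=1,\qquad \tau^\star=\max\{w\in\mathbb N_0: M_w\le m\}.$$
The sequence $M_w$ increases and satisfies $ew<M_w<e(w+1)$. Hence $m/e-2<\tau^\star<m/e$.

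## 2 Lyapunov Analysis with Correlated Blocks

ARock with constant delay $\tau$ changes only block $i_k$ at iteration $k$:
$$[x_{k+1}]_{i_k}=[x_k]_{i_k}-\gamma_kS_{i_k}(x_{k-\tau}).\tag{1}$$
We also consider the overwriting update used by DEGAS,
$$[x_{k+1}]_{i_k}=T_{i_k}(x_{k-\tau}).\tag{2}$$

A constant delay arises when $\tau+1$ equally fast agents take turns. It can also be enforced. Number the jobs in order of dispatch, and suppose that all jobs numbered below $k-\tau$ have returned when job $k$ starts. A server that applies results in job order can then supply $x_{k-\tau}$ without making any agent wait. Our upper bounds use this control over the reads, and do not cover the uncontrolled inconsistent reads allowed in [1].

Let $V_k=\mathbb E\|x_k-x^\star\|^2$. The iterates of (2) satisfy
$$\|x_{k+1}-x^\star\|^2=\|x_k-x^\star\|^2-\|[x_k-x^\star]_{i_k}\|^2+\|[T(x_{k-\tau})-x^\star]_{i_k}\|^2.\tag{3}$$
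For independent uniform indices, this gives
$$V_{k+1}\le V_k-\tfrac1mV_k+\tfrac{c^2}mV_{k-\tau},$$
with equality for $T=cI$. The error removed is current, while the error inserted is old. The mismatch comes from collisions, in which a block is chosen again while its previous update is still in progress.

A cyclic order avoids collisions, but it is predictable. The operator can then concentrate its error on the block about to be written. We therefore ask for two properties at once.

**Definition 2.1.** A random sequence $(i_k)_{k\ge0}$ in $[m]$ is *$w$-separated* if

1. $i_k\ne i_j$ almost surely whenever $0<k-j\le w$;
2. each $i_k$ is uniform on $[m]$ and independent of $(i_j)_{j<k-w}$.

Suppose that the indices are $w$-separated with $w\le\tau$. The first property gives $[x_k]_{i_k}=[x_{k-w}]_{i_k}$. The second makes $i_k$ independent of $(x_{k-w},x_{k-\tau})$. Taking expectations in (3) yields
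$$V_{k+1}\le V_k-\tfrac1mV_{k-w}+\tfrac{c^2}mV_{k-\tau}.\tag{4}$$
For $w=\tau$, the mismatch disappears. It remains to analyze (4), which has a negative delayed term, and to decide when separated sequences exist.

## 3 Sequence Results

### 3.1 Results for Inequalities of the Form (4)

For $a>0$ and $w\in\mathbb N_0$, define
$$\phi_k=0\ \ (k<0),\qquad\phi_0=1,\qquad\phi_{k+1}=\phi_k-a\phi_{k-w}\ \ (k\ge0).\tag{5}$$
The first lemma is a classical oscillation criterion [9]. We include a proof for completeness.

**Lemma 3.1.** *The sequence $\{\phi_k\}$ is non-negative if and only if $a\le1/M_w$.*

*Proof.* See Appendix A.1.

Non-negativity gives a comparison principle despite the negative coefficient.

**Lemma 3.2.** *Let $0\le w\le\tau$ and $0<b<a\le1/M_w$. Suppose that $V_k=V_0\ge0$ for $k<0$ and*
$$V_{k+1}\le V_k-aV_{k-w}+bV_{k-\tau},\qquad k\ge0.$$
*Then $V_k\le(1-\theta)^kV_0$ for $k\ge0$, where $\theta=(a-b)/(1+a(\tau-w))$.*

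*Proof.* See Appendix A.2.

### 3.2 Results for Index Sequences

The same constant governs the existence of separated sequences.

**Theorem 3.3.** *A $w$-separated sequence in $[m]$ exists if and only if $m\ge M_w$.*

*Proof.* See Appendix A.3.

**Example.** Let $m=4$ and $w=1$. Maintain a pair of blocks, initially uniform. At each step, match the pair $\{A,B\}$ with its complement $\{A',B'\}$. Output $A$ or $B$ with equal probability, and replace the output by its partner. The next pair is $\{A',B\}$ or $\{A,B'\}$. Thus the next output differs from the current one, yet it is uniform given all earlier outputs.

## 4 Applications to Asynchronous Coordinate Updates

### 4.1 Convergence at the Serial Rate

**Theorem 4.1.** *Let $T$ be a $c$-pseudo-contraction, and let the indices be $w$-separated with $w=\min\{\tau,\tau^\star\}$. Then the iterates of (2) satisfy*
$$\mathbb E\|x_k-x^\star\|^2\le\left(1-\frac{1-c^2}{m+(\tau-\tau^\star)_+}\right)^k\|x_0-x^\star\|^2 .$$
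*If $\tau\le\tau^\star$, they coincide with the iterates of ARock (1) with $\gamma_k=1$.*

*Proof.* The indices exist by Theorem 3.3. Apply Lemma 3.2 to (4) with $a=1/m$ and $b=c^2/m$. If $w=\tau$, then $[x_k]_{i_k}=[x_{k-\tau}]_{i_k}$, so (1) with unit step-size reduces to (2). ∎

For example, consider proximal coordinate descent for a smooth strongly convex function with condition number $Q>1$ and a separable convex regularizer. Here $c=(Q-1)/(Q+1)$. The rate $1-4Q/(m(Q+1)^2)$, obtained in [1] in the limit $\tau/m\to0$, now holds for every $\tau\le\tau^\star$.

The proof of Theorem 3.3 solves flow problems of exponential size. The following sampler is much cheaper. Fix $\alpha\in(0,1)$, and let
$$L=\lceil1/\alpha\rceil,\qquad q=\lfloor(1-\alpha)m/M_L\rfloor,$$
where $m$ is large enough that $q\ge1$. Group the iterations into rounds of length $q$.

- In each round $n\ge-L$, *propose* every block independently with probability $1/(L+1)$.
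- In round $n\ge0$, call a block *eligible* if it is proposed in that round and in none of the previous $L$ rounds.
- Select $q$ eligible blocks uniformly without replacement. If there are fewer than $q$, select all of them and leave the remaining iterations idle.
- Overwrite each selected block $i$ with $T_i(x_{(n-L)q})$.

The sampling work is $\mathcal O(L)$ per iteration.

**Proposition 4.2.** *Iteration $k$ of this method uses only results of iterations before $k-Lq$, and $Lq\ge(1-\alpha)^2m/e-L$. For every $c$-pseudo-contraction and every multiple $k$ of $q$,*
$$\mathbb E\|x_k-x^\star\|^2\le\left(1-(1-\zeta)\frac{1-c^2}m\right)^k\|x_0-x^\star\|^2,\qquad\zeta=\exp\left(-\frac{\alpha^2m}{2M_L}\right).$$

*Proof.* See Appendix B.1.

### 4.2 Sharpness of the Threshold for ARock

Theorem 3.3 rules out separated sequences beyond $\tau^\star$. Some other sampling rule might still attain the serial rate by trading collisions against predictability. The next result excludes this.

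**Theorem 4.3.** *Let $\tau>\tau^\star$. There are $\eta>0$ and $c_0<1$, depending only on $m$ and $\tau$, with the following property. For every $c\in(c_0,1)$, every $K\in\mathbb N$ and every fixed sequence of positive step-sizes, there are a dimension $d$, a $c$-pseudo-contraction on $\mathbb R^d$ and a point $x_0\ne x^\star$ such that (1) satisfies*
$$\|x_K-x^\star\|^2\ge\frac12\exp\left(-(1-\eta)\frac{(1-c^2)K}m\right)\|x_0-x^\star\|^2$$
*for every index sequence. If $m\to\infty$ and $\tau/m\to\delta\in(1/e,\infty)$, then for large $m$ the constants $\eta$ and $c_0$ can be chosen to depend only on $\delta$.*

*Proof.* See Appendix B.2.

One operator works against all index sequences, so the result covers random, cyclic and greedy selection alike. Together, Theorems 4.1 and 4.3 show that (1) can guarantee the serial rate for all moduli and dimensions if and only if $m\ge M_\tau$.

### 4.3 A Lower Bound for All Methods

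A *$\tau$-delayed block method* chooses $(i_k,\widehat x_k)$ for $k=0,\dots,K-1$ and receives $T_{i_k}(\widehat x_k)$. Each choice is a measurable function of a random seed and of the answers to queries $j<k-\tau$. The output $x_K$ may depend on all $K$ answers. There is no span restriction.

**Theorem 4.4.** *Let $\mu=\max\{m,\tau+(m+1)/2\}$ and $x_0=0$. For every $c\in(0,1)$ and $K\in\mathbb N$, there are block dimensions in which every $\tau$-delayed block method satisfies*
$$\mathbb E\|x_K-x^\star\|^2\ge\tfrac12\,c^{\,2+2K/\mu}\,\|x_0-x^\star\|^2$$
*on some $c$-contraction with $x^\star\ne0$.*

*Proof.* See Appendix B.3.

Reducing the mean squared error by a factor $\varepsilon$ in all dimensions therefore requires
$$K\ge\mu\left(\frac{\log(1/(2\varepsilon))}{\log(1/c^2)}-1\right).$$
Since $\log(1/c^2)\sim1-c^2$ as $c\to1$, Theorem 4.1 has the optimal leading constant when $\tau\le\tau^\star$. For larger delays,
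$$\frac{m+\tau-\tau^\star}{\mu}\le1+\frac{m/2-\tau^\star}{m}\le\frac32-\frac1e+\frac2m .$$

### 4.4 Comparison with Prior Work

The table lists the coefficient of $\log(1/\varepsilon)/(1-c^2)$ in the iteration complexity as $c\to1$. The last column is for large $m$.

| Result | Reads | Coefficient | At $\tau=\tau^\star$ |
|---|---|---|---|
| ARock [1] | inconsistent, age at most $\tau$ | $m+6\tau+6\sqrt{m\tau}$ | $6.85m$ |
| DEGAS [4] | consistent, age at most $\tau$ | $m+\tau$ | $1.37m$ |
| Theorem 4.1 | consistent, age $\tau$ | $m+(\tau-\tau^\star)_+$ | $m$ |
| Theorem 4.4 (lower bound) | any $\tau$-delayed method | $\max\{m,\tau+(m+1)/2\}$ | $m$ |

Reducing the analysis to a delayed scalar inequality follows [1], and the case $w=0$ of (4) corresponds to the analysis in [4]. DEGAS has the advantage that it needs no knowledge of $\tau$. Conflict-free scheduling also appears in Cyclades [15], where it relies on sparsity.

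The constant $1/M_w$ is Shearer's threshold [5] in the Lovász local lemma for the graph joining integers at distance at most $w$; see Mathieu and Temmel [6]. The necessity part of Theorem 3.3 is an instance of this obstruction, which Holroyd and Liggett [7] applied to finitely dependent colorings. For $w=1$, sufficiency follows from their symmetric 1-dependent colorings [7, 8], which have a stronger independence property. We are not aware of an earlier construction at the threshold for $w\ge2$. The eligibility rule in Proposition 4.2 runs the binary process of [6] separately for each block, and resembles the ALOHA protocol [14].

Hannah, Feng and Yin [10] proved a lower bound for asynchronous coordinate minimization under a span condition and independent sampling. That bound does not grow with the delay. Arjevani, Shamir and Srebro [11] treated delayed full gradients. Theorem 4.4 replaces the chain used in fixed-point lower bounds [12] by a tree of index words. Hiding directions behind a flat region is a standard device against randomized methods [13].

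## 5 Conclusions

When reads have a controlled age, correlated sampling removes the delay penalty of ARock up to $\tau^\star\approx m/e$. For constant-delay ARock with preset positive step-sizes on pseudo-contractions, this threshold is exact.

Two questions remain open. Theorem 4.3 does not cover general methods, such as those that reuse a snapshot many times. For them, we only locate the largest penalty-free delay between $\tau^\star$ and $(m-1)/2$. In addition, the operator in Theorem 4.3 is not shown to be a contraction, so the same gap remains for ARock on contractions.

## Appendix A: Proofs for Section 3

### A.1 Proof of Lemma 3.1

For $w=0$, we have $\phi_k=(1-a)^k$. Let $w\ge1$. The maximum of $r^w(1-r)$ on $[0,1]$ is $1/M_w$, attained at $z=w/(w+1)$.

Suppose that $a\le1/M_w$. If $\phi_{j+1}\ge z\phi_j$ for all $j<k$, then $\phi_k>0$ and $\phi_{k-w}\le z^{-w}\phi_k$. Hence $\phi_{k+1}\ge(1-az^{-w})\phi_k\ge z\phi_k$, and positivity follows by induction.

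Conversely, suppose that $\phi$ is non-negative. A first zero at an index $k\ge0$ would have $k>w$ and give $\phi_{k+1}=-a\phi_{k-w}<0$. So the ratios $r_k=\phi_{k+1}/\phi_k$ lie in $(0,1]$ for $k\ge0$. By (5),
$$a=(1-r_k)\,r_{k-1}\cdots r_{k-w},\qquad k\ge w.$$
Passing to a subsequence on which $r_k$ tends to $r=\limsup r_k$ gives $a\le(1-r)r^w\le1/M_w$. ∎

### A.2 Proof of Lemma 3.2

Note that $0<\theta<a\le1$, and let $U_k=(1-\theta)^{(k)_+}V_0$. Then $U_k\le U_{k-w}$ and $U_{k-w}\ge(1-\theta)^{\tau-w}U_{k-\tau}$. By Bernoulli's inequality,
$$aU_{k-w}-\theta U_k\ge(a-\theta)(1-\theta)^{\tau-w}U_{k-\tau}\ge\bigl(a-\theta-a\theta(\tau-w)\bigr)U_{k-\tau}=bU_{k-\tau}.$$
Thus $U_{k+1}\ge U_k-aU_{k-w}+bU_{k-\tau}$ for $k\ge0$.

The difference $E_k=V_k-U_k$ vanishes for $k\le0$, and
$$f_k:=E_{k+1}-E_k+aE_{k-w}\le bE_{k-\tau},\qquad k\ge0.$$
By linearity, $E_k=\sum_{j=0}^{k-1}\phi_{k-1-j}f_j$. Since $\phi\ge0$ by Lemma 3.1, induction gives $E_k\le0$ for all $k$. ∎

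### A.3 Proof of Theorem 3.3

**Necessity.** Let $u_k$ be the probability that block 1 is absent from $(i_j)_{0\le j<k}$, so that $u_k=1$ for $k\le0$. The two properties in Definition 2.1 give, in turn,
$$u_k-u_{k+1}=\mathbb P\bigl(i_k=1,\ i_j\ne1\text{ for all }j<k-w\bigr)=u_{k-w}/m.$$
Hence $u_k=\phi_{k+w}$ for $k\ge-w$, with $a=1/m$. Lemma 3.1 implies $m\ge M_w$.

**Sufficiency.** Independent sampling handles $w=0$. Let $w\ge1$ and $h=1/(w+1)$, so that $h(1-h)^w=1/M_w\ge1/m$. We construct the conditional laws one at a time, maintaining the additional property
$$\mathbb P(i_k=i\mid i_0,\dots,i_{k-1})\le h\quad\text{for all }i.\tag{6}$$

Suppose that the law of $(i_j)_{j<k}$ has been constructed. Condition on a value of $(i_j)_{j<k-w}$ of positive probability. Let $\pi$ be the conditional law of the remaining word $v=(i_j)_{(k-w)_+\le j<k}$, which has length $n\le w$. Form a network with the following arcs:

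- from the source to each word $v$, with capacity $\pi(v)$;
- from $v$ to each block $i$ absent from $v$, with capacity $h\pi(v)$;
- from each block to the sink, with capacity $1/m$.

A flow $f$ of value one saturates all source and sink arcs. Given $v$, choose $i_k=i$ with probability $f(v,i)/\pi(v)$. This choice avoids $v$, satisfies (6), and is uniform given $(i_j)_{j<k-w}$. So it suffices to find such a flow.

A cut with the set of blocks $A$ on the sink side has capacity at least
$$1-|A|/m+\mathbb E_\pi\min\{1,h|A\setminus v|\}.$$
By the max-flow min-cut theorem, we need only prove
$$\mathbb E_\pi\min\{1,h|A\setminus v|\}\ge|A|/m\quad\text{for all }A\subseteq[m].\tag{7}$$

If $|A|\le w+1$, the minimum equals its second argument. By (6), each block is absent from $v$ with probability at least $(1-h)^w$. The left side of (7) is then at least $h(1-h)^w|A|\ge|A|/m$.

Now let $|A|=w+1+s$ with $s\ge1$. If $s\ge n$, the left side of (7) equals one. Otherwise, reveal the first $s$ letters of $v$, and select $w+1$ members of $A$ that have not appeared. By (6), each avoids the remaining letters with conditional probability at least $(1-h)^{w-s}$. The left side of (7) is therefore at least
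$$(1-h)^{w-s}=(1-h)^w\left(1+\frac1w\right)^s\ge(1-h)^w\,\frac{w+1+s}{w+1}=\frac{|A|}{M_w}\ge\frac{|A|}m .$$
This proves (7) and completes the induction. ∎

## Appendix B: Proofs for Section 4

### B.1 Proof of Proposition 4.2

An iteration $k$ of round $n$ satisfies $(n-L)q\le k-Lq$. The lower bound on $Lq$ follows from $L/M_L\ge L/(e(L+1))\ge(1-\alpha)/e$.

The number $X$ of eligible blocks in a round is binomial with parameters $m$ and $1/M_L$. By symmetry, each block is selected with probability $a=\mathbb E\min\{X,q\}/m\le1/M_L$. Chernoff's bound gives $\mathbb P(X<q)\le\zeta$, so $a\ge(1-\zeta)q/m$.

The selection in round $n$ depends only on fresh randomness and on the proposals in rounds $n-L,\dots,n$. It is therefore independent of $x_{(n-L)q}$. A selected block was not changed in rounds $n-L,\dots,n-1$. As in (4), the sequence $W_n=\mathbb E\|x_{nq}-x^\star\|^2$ satisfies
$$W_{n+1}\le W_n-aW_{n-L}+ac^2W_{n-L}.$$
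Lemma 3.2 gives $W_n\le(1-a(1-c^2))^nW_0$. The claim follows from $1-qt\le(1-t)^q$ with $t=(1-\zeta)(1-c^2)/m$. ∎

### B.2 Proof of Theorem 4.3

The operator reveals the solution gradually. It offers a little more information on blocks that appear to have been neglected, and a little less on the others. The sign change of $\phi$ provides weights for which this trade harms every index sequence.

**Step 1: Weights.** Since $m<M_\tau$, we can fix $a\in(1/M_\tau,1/m)$. Define $\phi$ by (5) with $w=\tau$. By Lemma 3.1, there is a first index $N$ with $\phi_N<0$. The sequence is non-increasing on $\{0,\dots,N+\tau\}$, so $\omega:=-\phi_{N+\tau}>0$.

For $n\ge0$, let $\psi_n=\phi_{N-1-n}$. Then $\psi_n\in[0,1]$, and $\psi_n=0$ for $n\ge N$. Moreover,
$$a\sum_{n=0}^{\ell+\tau}\psi_n\ge\psi_\ell+\omega,\qquad0\le\ell\le N.\tag{8}$$
For $\ell<N$, equality holds by telescoping $a\phi_j=\phi_{j+\tau}-\phi_{j+\tau+1}$. For $\ell=N$, the left side equals $1+\omega$. In particular, $aN\ge1+\omega$.

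Set
$$\eta=\frac{\omega(1-ma)}{4aN}\in\left(0,\tfrac14\right),\qquad H=\left\lceil\frac N{\tau+1}\right\rceil,\qquad\beta=(1+\eta)(1-c^2).$$
Choose $c_0$ so that every $c\in(c_0,1)$ satisfies
$$e^{2\beta(H+1)}<1+\eta,\qquad\beta(2+N/m)\le\log2.\tag{9}$$

**Step 2: Unrevealed errors.** Fix an infinite index sequence. We define numbers $r_j(k)$ and $s_j(k)$. The first will be the squared norm of the part of $[x^\star]_j$ that is unrevealed before iteration $k$. The second will be the corresponding quantity for the answer offered at iteration $k$.

Let $r_j(k)=1$ for $k\le0$, and
$$r_j(k+1)=\begin{cases}\min\{r_j(k),s_j(k)\},&j=i_k,\\ r_j(k),&j\ne i_k.\end{cases}$$
Put $s_j(k)=e^{-\beta}$ for $0\le k\le\tau$, and $s_j(k)=e^{-2\beta}$ for $\tau<k\le2\tau+1$.

Divide the later iterations into consecutive phases of length $N$. In the phase starting at $k_0$, let
$$p_j=\frac{r_j(k_0-\tau)}{\sum_lr_l(k_0-\tau)},$$
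and call block $j$ *heavy* if $p_j\ge a$. For $k=k_0+n$ with $0\le n<N$, let $Z(k)$ be the set of heavy blocks absent from $(i_t)_{k_0\le t<k-\tau}$. Define
$$b(k)=1-\frac{\psi_n}2\sum_{l\in Z(k)}p_l,\qquad g_j(k)=b(k)+\frac{\psi_n}2\mathbf 1[j\in Z(k)],\qquad s_j(k)=r_j(k-\tau)e^{-\beta g_j(k)}.$$
Then $1/2\le b(k)\le g_j(k)\le3/2$ and $\sum_jp_jg_j(k)=1$. We claim that
$$\sum_js_j(k)<c^2\sum_jr_j(k-\tau),\qquad k\ge0.\tag{10}$$

For $k\le2\tau+1$, we have $s_j(k)\le e^{-\beta}r_j(k-\tau)$, and $1-e^{-\beta}\ge\beta e^{-\beta}>1-c^2$ by (9).

For later iterations, note that $r_j$ is non-increasing and that $s_j(k)\ge e^{-2\beta}r_j(k-\tau)$ for all $k$. Hence $r_j(t+\tau+1)\ge e^{-2\beta}r_j(t)$. Writing $\Sigma=\sum_lr_l(k-\tau)$, we obtain $r_j(k-\tau)\ge e^{-2\beta H}p_j\Sigma$. Since $1-e^{-\beta g}\ge\beta ge^{-2\beta}$ for $0\le g\le2$,
$$\Sigma-\sum_js_j(k)\ge\beta e^{-2\beta(H+1)}\,\Sigma\sum_jp_jg_j(k)>(1-c^2)\Sigma .$$
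This proves (10).

**Step 3: Every index sequence is slow.** The number $r_j(K)$ is either 1 or equal to $s_j(k)$ for some $k<K$ with $i_k=j$. If $k\ge2\tau+2$, apply the same observation to $r_j(k-\tau)$, and continue. This gives
$$-\beta^{-1}\log r_j(K)\le2+\sum_{k\in C_j}g_j(k),\tag{11}$$
where $C_j\subseteq\{k:2\tau+2\le k<K,\ i_k=j\}$ and distinct members of $C_j$ differ by more than $\tau$. Let $C=\bigcup_jC_j$.

Consider a phase $P$ starting at $k_0$. Let $k_0+\ell_j$ be the first iteration of $P$ that selects $j$, with $\ell_j=N$ if there is none. A heavy block $j$ belongs to $Z(k_0+n)$ exactly when $n\le\ell_j+\tau$.

Consequently, at most one member of $C_j\cap P$ receives the extra term $\psi_n/2$. If that member is $k_0+\ell_j$, the extra term is $\psi_{\ell_j}/2$. If it is a later iteration, then $k_0+\ell_j\notin C$, and the extra term is at most $1/2\le b(k_0+\ell_j)$. Different blocks have different first iterations, so
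$$\sum_{k\in C\cap P}g_{i_k}(k)\le\sum_{k\in P}b(k)+\frac12\sum_{j\text{ heavy}}\psi_{\ell_j}=N-\frac12\sum_{j\text{ heavy}}\left(p_j\sum_{n=0}^{\ell_j+\tau}\psi_n-\psi_{\ell_j}\right).$$
By (8) and $p_j\ge a$, each term in parentheses is at least $\omega p_j/a$. The heavy blocks have total weight at least $1-ma$. The right side is therefore at most $(1-2\eta)N$.

At most $K/N+1$ phases meet $C$. Summing (11) over $j$ and applying the arithmetic-geometric mean inequality and (9), we obtain
$$\frac1m\sum_jr_j(K)\ge\exp\left(-\beta\Bigl(2+\frac Nm\Bigr)-\frac{\beta(1-2\eta)K}m\right)\ge\frac12\exp\left(-(1-\eta)\frac{(1-c^2)K}m\right).\tag{12}$$

**Step 4: A single operator.** Let $Y\subset L^2(0,1)$ be spanned by the constant function 1 and the indicators of the intervals $(s_j(k),1)$, over all $j$, all $k\le K+\tau$ and all index sequences. This is a finite-dimensional Euclidean space. Each block is a copy of $Y\times\mathbb R^{K+1}$, and $\mathbf f_0,\dots,\mathbf f_K$ is the standard basis of the second factor. Write $x=(y,z)$. Let $x_0=0$ and $[x^\star]_j=(1,0)$, so that $\|x_0-x^\star\|^2=m$.

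The component $z$ records the history. For $\epsilon>0$, an index sequence and $0\le t\le K$, define
$$[z(t)]_j=\epsilon\sum_{k<t:\ i_k=j}\gamma_k\mathbf f_{(k-\tau)_+}.$$
The step-sizes are fixed and positive, so the sum of the entries of $z(t)$ determines $t$. Its support determines the set $\{i_k:k<t,\ k\le\tau\}$ and each $i_k$ with $\tau<k<t$.

These data determine $r(t)$ and $s(t+\tau)$. This is immediate for $t\le\tau+1$. For larger $t$ it follows by induction, because $s(k)$ does not depend on the indices for $k\le2\tau+1$, and later values of $s$ involve only $r(t')$ and $i_{t'}$ with $t'>\tau$.

We may therefore define $T$ as follows. If $z=z(t)$ for some index sequence and some $t\le K$, and each $[y]_j$ vanishes on $(0,r_j(t))$, set
$$T_j(x)=\left(\mathbf 1_{(s_j(t+\tau),1)},\ [z]_j+\epsilon\mathbf f_t\right),\qquad j\in[m].$$
At all other points, set $T(x)=x^\star$. In the first case,
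$$\|x-x^\star\|^2\ge\sum_jr_j(t),\qquad\|T(x)-x^\star\|^2=\sum_js_j(t+\tau)+\mathcal O(\epsilon^2).$$
There are finitely many histories and (10) is strict. Thus $T$ is a $c$-pseudo-contraction when $\epsilon$ is small enough.

Recall that $s(k)=s(\tau)$ for $0\le k\le\tau$. Induction in (1) now shows that $z_k=z(k)$ and that $[y_k]_j$ vanishes on $(0,r_j(k))$ for all $k\le K$. Hence $\|x_K-x^\star\|^2\ge\sum_jr_j(K)$, and (12) gives the stated bound.

**Step 5: Uniformity.** Let $m\to\infty$ with $\tau/m\to\delta>1/e$. Fix $\alpha<1$ with $\delta':=\alpha\delta>1/e$. The choice $a=\alpha/m$ is admissible for large $m$. Pascal's identity gives
$$\phi_k=\sum_{0\le j\le k/(\tau+1)}(-a)^j\binom{k-j\tau}j .$$
Hence $\phi_{\lfloor t/a\rfloor}$ converges locally uniformly on $[0,\infty)$ to
$$u(t)=1+\sum_{j\ge1}(-1)^j\frac{(t-j\delta')_+^j}{j!}.$$
This function satisfies $u'(t)=-u(t-\delta')$ for $t>\delta'$. When $\delta'>1/e$, that equation has no eventually positive solution [9]. So $u$ has a first zero $t_0>\delta'$, and it decreases strictly on $[\delta',t_0+\delta']$.

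It follows that $aN\to t_0$ and $\omega\to-u(t_0+\delta')>0$. Therefore $\eta$ has a positive limit, while $H$ and $N/m$ stay bounded. By (9), $c_0$ can also be chosen uniformly. ∎

### B.3 Proof of Theorem 4.4

**Step 1: Discovering a random word.** For a non-empty word $v$ over $[m]$, let $v^-$ be $v$ without its last letter. Given $i_0,\dots,i_{K-1}$, set $D(\emptyset)=-\tau-1$. Let $D(v)$ be the first $k>D(v^-)+\tau$ at which $i_k$ is the last letter of $v$, or $\infty$ if there is none.

Draw an infinite random word as follows. If $\mu=m$, repeat a single uniform letter. Otherwise, use independent uniform letters. Let $\Lambda\le K$ be the length of its longest prefix with finite $D$. We claim that every fixed index sequence satisfies
$$\mathbb E\Lambda\le K/\mu+1.\tag{13}$$

In the first case, $\Lambda$ is at most the number of occurrences of the letter, which has mean $K/m$.

In the second case, extend the index sequence cyclically through $[m]$, so that all discovery times are finite. Given a prefix $v$ of length $l-1$, the $m$ numbers $D(vi)-D(v)-\tau$ are distinct positive integers. The rank $\rho_l$ of the one belonging to the next letter is uniform on $[m]$ and independent of the prefix. The $l$th increment of $D$ is at least $\tau+\rho_l$, which has mean $\mu$.

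Let $\nu$ be the first $l$ with $\sum_{j\le l}(\tau+\rho_j)>K+\tau$. Then $\Lambda\le\nu-1$. Wald's identity gives $\mu\,\mathbb E\nu\le K+2\tau+m<K+2\mu$, which proves (13).

**Step 2: The operator.** Let $\pi(v)$ be the probability that the random word begins with $v$. Fix integers $J\ge K$ and $G\ge1$, and a number $\epsilon>0$. Let $\mathcal W$ be the set of non-empty words of length at most $J$ with $\pi(v)>0$.

Give each $v\in\mathcal W$ its own group of $G$ coordinates, placed in the block named by its last letter. Independently for each $v$, choose a standard basis vector $\mathbf e_v$ uniformly from that group. Let $\sigma(t)=(t-\epsilon)_+$, and let $\Pi$ be the projection onto the centered ball of radius $R=(1-c^2)^{-1/2}$. Define
$$T(x)=\sum_{|v|=1}\sqrt{\pi(v)}\,\mathbf e_v+c\sum_{v\in\mathcal W,\ |v|\ge2}\sqrt{\frac{\pi(v)}{\pi(v^-)}}\;\sigma\bigl(\langle\Pi x,\mathbf e_{v^-}\rangle\bigr)\,\mathbf e_v.$$
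The maps $\Pi$ and $\sigma$ are nonexpansive, and $\sum_i\pi(vi)=\pi(v)$. Thus $T$ is a $c$-contraction.

Set $\xi_v=\sqrt{\pi(v)}$ for $|v|=1$, and $\xi_v=c\sqrt{\pi(v)/\pi(v^-)}\,\sigma(\xi_{v^-})$ otherwise. Then
$$0\le\xi_v\le c^{|v|-1}\sqrt{\pi(v)},$$
and $\xi_v$ tends to the upper bound as $\epsilon\to0$. The vector $x^\star=\sum_v\xi_v\mathbf e_v$ has norm at most $R$, so it is the fixed point of $T$.

**Step 3: Undiscovered directions stay hidden.** Consider a censored run of the method, in which answer $k$ omits the term for $v$ whenever $k\le D(v^-)+\tau$. In this run, no answer before $D(v)$ involves $\mathbf e_v$.

Fix the seed and all $\mathbf e_{v'}$ with $v'\ne v$. Then $D(v)$ and the queries $\widehat x_k$ with $k\le D(v)+\tau$ do not depend on $\mathbf e_v$. The same holds for the output if $D(v)=\infty$.

A vector of norm at most $R$ has at most $R^2/\epsilon^2$ coordinates exceeding $\epsilon$. By a union bound, the following statements hold for all $v\in\mathcal W$ with probability at least $1-|\mathcal W|(K+1)R^2/(G\epsilon^2)$:

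- $\langle\Pi\widehat x_k,\mathbf e_v\rangle\le\epsilon$ for every query $k\le D(v)+\tau$;
- $\langle\Pi x_K,\mathbf e_v\rangle\le\epsilon$ if $D(v)=\infty$.

On this event all omitted terms are zero, so the censored run is the true run. Moreover,
$$\|x_K-x^\star\|^2\ge\|\Pi x_K-x^\star\|^2\ge\sum_{v\in\mathcal W:\ D(v)=\infty}\sigma(\xi_v)^2.$$
As $\epsilon\to0$, the last sum converges, uniformly over the finitely many index sequences, to
$$\sum_{l=1}^Jc^{2(l-1)}\,\mathbb P(\Lambda<l)=R^2\left(\mathbb E\,c^{2\Lambda}-c^{2J}\right)\ge R^2\left(c^{2+2K/\mu}-c^{2J}\right).$$
Here the probability and expectation refer only to the random word, and the inequality follows from Jensen's inequality and (13).

Choose $J$ large, then $\epsilon$ small, and then $G$ large. These choices do not depend on the method, and they make the squared error at least $\frac12R^2c^{2+2K/\mu}$ on average over the seed and the vectors $\mathbf e_v$. Some fixed choice of these vectors achieves at least this average. Since $0<\|x^\star\|\le R$, the theorem follows. ∎
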